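# Optimality systems for planar variational-hemivariational inequalities with sawtooth boundary laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal control of the Poisson equation in a planar domain, with a unilateral constraint and a nonmonotone multivalued law on real analytic components of the boundary. The law is $C^1$ with bounded slope between finitely many upward or downward jumps, and the loads act away from the contact boundary. No smallness condition or uniqueness of the state is assumed. We first show that, for every solution, the set where the state equals a jump level or the obstacle consists of finitely many points and arcs. For a $C^1$ state cost and a convex control cost we then derive an explicit Fritz John system at every local minimizer, without hypotheses on its free boundary, and give a criterion for normality. Where the state crosses a downward jump, the adjoint state satisfies a point interaction condition that admits a logarithmic singularity. For a Dugdale law, a linear state cost and a class of large loads, such a singularity does occur, and no adjoint state of finite energy exists.

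*Keywords:* Hemivariational inequality, optimality system, unstable free boundary, point interaction

AMS Subject Classifications (2020) 35R35, 47J20, 49J40, 49K20

## 1. Introduction

The traction in an adhesive layer drops suddenly when the layer breaks. Laws with such drops are a principal motivation for hemivariational inequalities [1–3]. This paper concerns necessary optimality conditions for the following problem, denoted by (OP). Minimize

$$G(y,u)=g(y)+h(u) \tag{1.1}$$

over all pairs $(y,u)$ satisfying

$$\text{(VI-HVI)}\quad\begin{cases}-\Delta y=f+Bu&\text{in }\Omega\subset\mathbb R^2,\\ y=0&\text{on }\Gamma_0,\\ \xi:=-\partial_ny\in\hat\beta(y)&\text{on }\Gamma.\end{cases} \tag{1.2}$$

Here $\hat\beta=\overline\partial j+\partial I_{[s_0,\infty)}$, where $j$ is a primitive of a function $\beta$ with finitely many jumps, $\overline\partial$ is the Clarke gradient, and $I$ is the indicator function. Put $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_0\}$ and $K=\{v\in V:v\ge s_0\text{ on }\Gamma\}$. The weak form of (1.2) is the variational-hemivariational inequality

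$$y\in K,\qquad\int_\Omega\nabla y\cdot\nabla(v-y)+\int_\Gamma j^0(y;v-y)\ge(f+Bu,v-y)\quad\forall\,v\in K. \tag{1.3}$$

Our starting point is the work of Peng and Kunisch [4], who treat a law in the interior of a domain of any dimension. They obtain an adjoint inclusion $A^*p+\zeta\in\overline\partial g(y^*)$, in which $p$ has finite energy and $\zeta$ is a weak limit. Their Remark 4.7 asks whether $\zeta$ can be described more precisely. The derivation needs the difference quotients of $\beta$ to be bounded below by a small negative constant, so it excludes all downward jumps.

We identify the multiplier for boundary laws that do have downward jumps. There are two difficulties. First, a solution need not minimize the energy, and it might cross a jump level infinitely often. Second, the formal multiplier $\beta'(y^*)p$ contains a point mass proportional to $p/|\partial_1y^*|$ at each crossing, where $\partial_1$ is the tangential derivative, and this derivative turns out to be infinite.

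Assuming that $\Gamma$ is real analytic, that the loads vanish near $\Gamma$, and that $\beta$ is $C^1$ with bounded slope between its jumps, we prove the following.

* For every solution, the set where $y$ equals $s_0$ or a jump level has finitely many components (Theorem 3.5).
* If $g$ is $C^1$ and $h$ is convex and lower semicontinuous, every local minimizer satisfies an explicit Fritz John system (Theorem 4.2). At a crossing, the formal point mass condition is replaced by $p-c\,\partial_1y^*\to0$ for some constant $c$.
* The adjoint state can have infinite energy at a global minimizer (Theorem 5.1). The function space setting of [4] therefore cannot be kept for these laws.

We next comment on related work. Early optimality conditions for hemivariational inequalities are in [5, 6], and existence and convergence of optimal pairs are studied in [7]. Shape derivatives for a regularized cohesive crack are given in [8]. For an interior monotone jump, Christof and Meyer [9] justify the formal linearization under assumptions on the level set. Control of smooth equations with several states is treated in [10, 11], and we take the normality argument of Corollary 4.3 from there.

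Finiteness of the contact set in the planar analytic Signorini problem goes back to Lewy [12], and upward jumps are studied in [13]. For a downward jump between two constants, Allen and Smit Vega Garcia [14] analyze energy minimizers. Tortone [15] proves unique continuation and Hausdorff dimension bounds for solutions of the corresponding single-valued equation. These two papers hold in all dimensions, but do not cover solutions that stick to the vertical part of the graph.

Our use of Weiss and Almgren functionals follows [15, 16], and the tracking of a linear coefficient across scales follows [17]. Blow-ups alone cannot detect very small oscillations of the state. The main new step is to exclude them by two iterations based on the Hopf differential (Lemmas 3.3 and 3.4).

Section 2 collects some tools. Section 3 determines the structure of the solutions, and Section 4 derives the optimality system. Section 5 treats the Dugdale law as an example.

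## 2. Preliminaries

We write $z=x_1+ix_2$. The upper half disc and half circle of radius $r$ are $B_r^+$ and $S_r$, and $I_r=(-r,r)$. On the real axis we put $x=x_1$, a prime denotes $d/dx$, and $\partial_n=-\partial_2$. We write $s^\pm=\max\{\pm s,0\}$, and $\Theta$ is the Heaviside graph with $\Theta(0)=[0,1]$. The symbol $(\cdot,\cdot)$ denotes integration of a product over $\Omega$.

The potential

$$\mathcal L\mu(z)=-\frac1\pi\int\log|z-t|\,\mu(t)\,dt$$

is harmonic for $x_2>0$ and satisfies $\partial_n\mathcal L\mu=\mu$. It is locally $C^{1,\alpha}$ up to the axis wherever $\mu$ is $C^\alpha$.

Let $w\in H^1$ be harmonic with bounded normal derivative $\mu$ on an interval $J$. Then $w-\mathcal L(\mu1_J)$ extends harmonically across $J$. Hence the holomorphic function $\partial w:=\partial_1w-i\partial_2w$ attains the boundary values $w'+i\partial_nw$ in $L^k_{loc}(J)$ for every $k<\infty$, and

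$$\operatorname{Im}(\partial w)^2=2w'\partial_nw\quad\text{on }J. \tag{2.1}$$

If $\Psi$ is holomorphic in $J\times(0,1)$ and $|\Psi|\le Mx_2^{-k}$, its distributional boundary value satisfies

$$|\langle\Psi,\eta\rangle|\le CM\|\eta\|_{C^{k+1}}\quad\forall\,\eta\in C_c^\infty(J). \tag{2.2}$$

Under a common bound of this kind, locally uniform convergence implies convergence of the boundary values. See [18, Theorem 3.1.11] and its proof.

Let $G_z^0$ be the Green function of the half plane with a Dirichlet condition on $x<0$ and a Neumann condition on $x>0$. It is obtained by reflections in the variable $\sqrt z$, and $\|G^0_z\|_{L^2(B_1^+)}\le C|z|^{1/2}$. Its value at a point $t>0$ is

$$\mathcal N(z,t)=\frac1\pi\log\left|\frac{\sqrt z+\sqrt t}{\sqrt z-\sqrt t}\right|.$$

For $|z|<t$ this equals $\sum_{k\ge0}\frac{2}{\pi(2k+1)}\operatorname{Re}(z/t)^{k+1/2}$. For $|z|>t$ the same series holds with $t/z$ in place of $z/t$. For $m\in\mathbb Z$, define $\mathcal N_m$ by subtracting from $\mathcal N$ the first $m$ terms of the first series if $m\ge0$, and the first $|m|$ terms of the second if $m<0$. Then

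$$|\mathcal N_m|\le C|z/t|^{m+1/2}\ \ (t>2|z|),\qquad|\mathcal N_m|\le C|z/t|^{m-1/2}\ \ (t<|z|/2), \tag{2.3}$$

and in between there is only a logarithmic singularity.

**Lemma 2.1.** *Let $v$ be harmonic in $B_\rho^+$, of class $H^1$ away from $0$, and bounded by a power of $1/|z|$. Suppose that $v=0$ on $(-\rho,0)$ and $\partial_nv=\sigma$ on $(0,\rho)$, where $\|\sigma\|_{L^2(r/2,r)}\le Mr^{m-1/2}$ for all $r\le\rho$ and some $m\in\mathbb Z$. Then, with a finite sum,*

$$v=\sum_{k<m}a_k\operatorname{Re}z^{k+1/2}+R,\qquad R=O(|z|^m),\qquad\partial_nR=O(|x|^{m-1})\ \text{ for }x<0.$$

*If $m\ge1$, the growth assumption may be replaced by $v\in H^1(B_\rho^+)$. Then only $k\ge0$ occur, and the $a_k$ and the remainder constants on $B^+_{\rho/2}$ are bounded by $C(M+\|v\|_{H^1})$.*

*Proof.* Put $R_0(z)=\int_0^\rho\mathcal N_m(z,t)\sigma(t)\,dt$. By (2.3), the range $t\sim2^i|z|$ contributes at most $CM2^{-|i|/2}|z|^m$, so $|R_0|\le CM|z|^m$. Odd reflection across the negative axis gives the bound for $\partial_nR_0$.

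The function $v-R_0$ satisfies homogeneous boundary conditions. As a function of $\sqrt z$, it therefore extends harmonically to a punctured disc. Its Laurent series has the form $\sum a_k\operatorname{Re}z^{k+1/2}$, with finitely many negative indices, and with none in the $H^1$ case. The Cauchy estimates finish the proof. □

**Lemma 2.2.** *Let $\Phi_0,\Phi_1,\Phi_2$ be $C^1$ maps between Banach spaces, with $\Phi_0$ real valued. Let $\bar x$ minimize $\Phi_0$ locally subject to $x\in\mathcal A$, $\Phi_1(x)=0$ and $\Phi_2(x)\in\mathcal K$. Here $\mathcal A$ and $\mathcal K$ are closed and convex, and $\mathcal K$ has interior points. Assume that $\mathcal A+X_0=\mathcal A$ for a closed subspace $X_0$ such that $\Phi_1'(\bar x)X_0$ is closed and of finite codimension. Then there is $(\lambda,l_1,l_2)\ne0$, with $\lambda\in\{0,1\}$ and $l_2$ normal to $\mathcal K$ at $\Phi_2(\bar x)$, such that*

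$$\big(\lambda\Phi_0'(\bar x)+l_1\Phi_1'(\bar x)+l_2\Phi_2'(\bar x)\big)(x-\bar x)\ge0\quad\forall\,x\in\mathcal A.$$

*Proof.* Consider the convex set of all $(\Phi_1'(\bar x)\delta,\ \Phi_2(\bar x)+\Phi_2'(\bar x)\delta-k)$ with $\delta\in\mathcal A-\bar x$ and $k\in\mathcal K$. If $0$ is an interior point, Robinson's condition holds and we may take $\lambda=1$ [19, Section 3.1]. Otherwise we use that, by the assumptions and the open mapping theorem, the set either lies in a closed hyperplane or has interior points. In both cases it has a nonzero supporting functional at $0$, which gives the assertion with $\lambda=0$. □

## 3. Structure of the solutions

The following hypotheses are in force from now on.

H($\Omega$) $\Omega\subset\mathbb R^2$ is bounded, connected and smooth. Its boundary components are divided into two nonempty families, with unions $\Gamma_0$ and $\Gamma$, and $\Gamma$ is real analytic.

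H($\beta$) There are numbers $-\infty\le s_0<s_1<\dots<s_L$ such that $\beta$ is $C^1$ up to the endpoints on each component of $\mathbb R\setminus\{s_1,\dots,s_L\}$. Its derivative there is bounded, and $\beta(s_l-)\ne\beta(s_l+)$ for $l\ge1$.

H(B) $\omega\subset\Omega$ is a nonempty open set with $\overline\omega\cap\Gamma=\emptyset$, and $f\in L^2(\omega)$. The operator $B$ is bounded and linear from a Banach space $U$ to $L^2(\omega)$. Functions on $\omega$ are extended by zero.

We call the finite numbers among $s_0,\dots,s_L$ *levels*. A level $s_l$ with $l\ge1$ and $\beta(s_l+)<\beta(s_l-)$ is a *drop*. Every other level is a *rise*.

Let $y$ solve (1.3). By the convex sum rule, $y$ solves a Signorini problem with boundary load $-\xi_1$, for some $\xi_1\in\overline\partial j(y)$. If $s_0$ is finite, let $\hat y\in V$ solve $-\Delta\hat y=f+Bu$ with $\hat y=s_0$ on $\Gamma$. Then $y\ge\hat y$ in $\Omega$, so $y$ also solves the obstacle problem with obstacle $\hat y$. The Lewy–Stampacchia inequality [20, Chapter 4] bounds the reaction by $(\partial_n\hat y+\xi_1)^+$.

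Thus (1.2) holds with $\xi\in L^k(\Gamma)$ for all $k<\infty$. It follows that $y$ is Hölder continuous near $\Gamma$ with every exponent below one, and that $\xi$ is bounded. Conversely, (1.2) with $\xi\in L^2(\Gamma)$ implies (1.3). When studying one fixed solution, we may regard $s_0$ as a finite upward jump, by redefining $\beta$ on $(-\infty,s_0)$ as a constant below both $\beta(s_0)$ and $\operatorname{ess\,inf}\xi$.

Near $q\in\Gamma$, the arclength parametrization of $\Gamma$ extends to a conformal map from some $B_\rho^+$ into $\Omega\setminus\overline\omega$. We call this map, or its reflection in $x_1$, a *chart* at $q$. It preserves harmonicity, and it preserves arclength and normal derivatives on $\Gamma$.

Suppose that $y(q)=s$ is a level. Put $d=|\beta(s+)-\beta(s-)|$, and let $\tau=1$ for a drop and $\tau=-1$ for a rise. For small $\rho$, the function $w=(y-s-\beta(s-)x_2)/d$ satisfies

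$$\Delta w=0\ \text{ in }B_\rho^+,\qquad\partial_nw=\tau\chi-b(w),\ \ \chi\in\Theta(w)\ \text{ on }I_\rho,\qquad w(0)=0, \tag{3.1}$$

where $b$ is Lipschitz and $b(0)=0$. We put $\tilde b(t)=\int_0^tb$ and note that $\chi w'=(w^+)'$. The class of problems (3.1) is invariant under reflection in $x_1$ and under

$$w\mapsto-w-\tau x_2,\qquad\chi\mapsto1-\chi. \tag{3.2}$$

The function $R=w-\tau\mathcal L(\chi1_{I_\rho})$ is $C^{1,1/2}$ on $\overline{B^+_{\rho/2}}$. Let $[R]$ be the Hölder seminorm of its gradient there, and put

$$a(r)=\partial_1R(0)+\frac\tau\pi\int_r^\rho\frac{\chi(t)-\chi(-t)}t\,dt.$$

**Lemma 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose that $\tau=1$ and*

$$\pm a(r_0)>C_0+[R]r_0^{1/2}\quad\text{for some }r_0\le\rho/2. \tag{3.3}$$

*Then $w(x)$ has the sign of $\pm x$ near $0$, and $\partial_1w\mp\frac1\pi\log\frac1{|z|}$ is continuous up to $0$. In all other cases $|w(z)|\le C|z|$.*

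*Proof.* For $|t|>2|z|$ we have $-\log|1-z/t|=x_1/t+O(|z/t|^2)$. The integral of $\big|\log|1-z/t|\big|$ over $|t|<2|z|$ is $O(|z|)$. Hence $w(z)=x_1a(|z|)+O(|z|)$, and on $I_{r_0}$

$$|w(x)-xa(|x|)|\le C_1|x|,\qquad C_1=C_0+[R]r_0^{1/2}.$$

Wherever $r\le r_0$ and $a(r)>C_1$, we get $w(r)>0>w(-r)$, and therefore $a'(r)=-\tau/(\pi r)$.

For $\tau=1$, the inequality $a>C_1$ thus persists as $r$ decreases. Then $\chi=\Theta(x)$ near $0$, which gives the formula for $\partial_1w$. For $\tau=-1$ we obtain $a\le\max\{a(r_0),C_1\}$ on $(0,r_0)$. Negative values of $a$ are treated in the same way, so $a$ is bounded in all remaining cases. □

**Lemma 3.2.** *Let $|w(z)|\le C|z|$, and suppose that the trace of $w$ does not vanish identically near $0$. After applying (3.2) if necessary, there are $\kappa\ge1$ and numbers $\varepsilon_r>0$ with $\varepsilon_{r/2}/\varepsilon_r\to2^{-\kappa}$ such that the following holds. Put $w_r=w(r\,\cdot)/\varepsilon_r$ and $\Lambda_r=r/\varepsilon_r$. As $r\to0$, on bounded sets,*

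$$w_r\to w_0\text{ weakly in }H^1,\qquad\Lambda_rw_r^+\to0\text{ in }L^1,\qquad rw_r\to0\text{ in a Hölder norm}, \tag{3.4}$$

*the last two on the real axis. Here $w_0=-c\operatorname{Re}z^\kappa$ or $w_0=-\tau c\operatorname{Im}z^\kappa$, with $c>0$. Moreover, either*

(a) $\Lambda_r\to\infty$, $\ \varepsilon_r=r^{\kappa+o(1)}$ *and* $\int_{S_1}w_r^2=1$, *or*

(b) $\tau=\kappa=\Lambda_r=1$ *and* $w_0=-cx_2$ *with* $c<1$.

*Proof.* For $\theta\in[0,1]$ put $v=w+\tau\theta x_2$ and

$$H=\frac1r\int_{S_r}v^2,\quad D=\int_{S_r}v\,\partial_rv,\quad F=\tau\int_{I_r}(w^+-\theta w),\quad Q=\int_{I_r}w^2,$$

$$E=\int_{B_r^+}|\nabla v|^2-2F+2\int_{I_r}\tilde b(w),\qquad W=\frac{E-H}{r^2}.$$

Green's formula and the Pohozaev identity are justified by the boundary behavior of $\partial w$ described in Section 2. They give

$$rH'=2D,\qquad D=E+F+O(Q),\qquad rE'=2r\int_{S_r}(\partial_rv)^2-2F+O(Q), \tag{3.5}$$

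and consequently

$$W'=\frac2{r^2}\int_{S_r}\Big(\partial_rv-\frac vr\Big)^2+O(Q/r^3). \tag{3.6}$$

*Step 1: a first blow-up.* Take $\theta=0$. Then $W$ is bounded and $Q=O(r^3)$. The functions $w(r\,\cdot)/r$ have bounded Neumann data, so they are precompact locally uniformly and in $H^1_{loc}$. By (3.6), a limit along a sequence $r_i\to0$ is homogeneous of degree one. It thus has the form $a_0x_1-\tau\theta x_2$.

Passing to the limit in (3.1) gives $\theta\in\Theta(a_0x)$ for a.e. $x$. Hence $a_0=0$ and $\theta\in[0,1]$. We use this $\theta$ from now on. By (3.2) we may assume $\theta<1$.

*Step 2: rises.* Let $\tau=-1$. Choose $\delta>0$ with $\theta+2\delta<1$. For $|x_0|<1/2$, compare $w(r_i\,\cdot)/r_i$ with the harmonic function

$$(\theta+2\delta)x_2-x_2^2+(x_1-x_0)^2$$

on the rectangle $|x_1-x_0|<1/4$, $0<x_2<\delta$. For large $i$ the difference is negative on the top and the sides. At a positive maximum on the bottom we would have $w>0$. The outer normal derivative of the difference would then be $-1+\theta+2\delta+o(1)<0$, which is impossible.

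So $w\le0$ on the axis near $0$. If $\theta>0$, then (3.2) also gives $w\ge0$, contrary to our assumption. Thus $\theta=0$ and $F=0$ for small $r$.

*Step 3: a lower bound for $W$.* We claim that

$$Q\le Cr(H+F). \tag{3.7}$$

For $\theta>0$ this follows from $w^2\le Cr|w|$. For $\theta=0$ the same argument bounds $\int_{I_r}(w^+)^2$.

Since $\chi=0$ where $w<0$, the function $w^-$ is subharmonic with $\partial_nw^-\le Cw^-$. So it is at most the sum of two functions on the disc of radius $r$. The first is the harmonic extension of its evenly reflected values on $S_r$. The second is the Green potential of $Cw^-|_{I_r}$. By the Fejér–Riesz inequality [21, Theorem 3.13], the first has norm at most $C\|w\|_{L^2(S_r)}$ in $L^2(I_r)$. By scaling, the second has norm at most $Cr\|w^-\|_{L^2(I_r)}$. This proves (3.7) for small $r$.

Put $\hat H=H/r^2$. From (3.5)–(3.7),

$$r\hat H'\ge2W+F/r^2-Cr\hat H,\qquad W'\ge-C(\hat H+F/r^2).$$

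Hence $\hat W=W+2Cr\hat H$ satisfies $\hat W'\ge4C\hat W$ for small $r$. Since $\hat W(r_i)\to0$, we get $\hat W\ge0$. It follows that $e^{5Cr}\hat H$ is nondecreasing, so $\hat H(r)\to0$. If $\theta>0$, this proves alternative (b), with $\varepsilon_r=r$.

*Step 4: the case $\theta=0$.* By the last monotonicity, $H>0$ for small $r$. Put $N=E/H$, $M=D/H$, $\phi=F/H$ and

$$\Upsilon=\frac rH\int_{S_r}\Big(\partial_rw-\frac{Mw}r\Big)^2.$$

Step 3 gives $N\ge1-Cr$ and $M=N+\phi+O(r(1+\phi))$. By (3.5),

$$\begin{aligned}rN'&=2\Upsilon+2M(M-N)-2\phi+O(r(1+\phi))\\&=2\Upsilon+2\phi(N-1)+2\phi^2+O\big(r(1+\phi)(N+\phi)\big)\\&\ge2\Upsilon+\phi^2-CrN.\end{aligned}$$

In the last step we used $N-1-CrN\ge-C'r$ and Young's inequality. Therefore $N\to\kappa\ge1$ and $\int_0(\Upsilon+\phi^2)\,dr/r<\infty$.

Since $rH'=2MH$, we get $H(tr)/H(r)\to t^{2\kappa}$ locally uniformly in $t>0$. As $F$ is nondecreasing, it also follows that $\phi\to0$.

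Choose $\varepsilon_r=H(r)^{1/2}$. Then (a) holds, $w_r$ is bounded in $H^1$ on bounded sets, and $\Lambda_r\int_{I_t}w_r^+=F(tr)/H(r)\to0$. Locally on the axis, $w_r$ is bounded in $H^{1/2}$, and its $H^1$ norm is at most $C\Lambda_r\le Cr^{-\kappa}$. By interpolation its norm in $H^{1/2+1/(4\kappa)}$ is $O(r^{-1/2})$. This gives the last assertion of (3.4).

Every weak limit $w_0$ is harmonic, normalized on $S_1$, and homogeneous of degree $\kappa$ by the integrability of $\Upsilon$. On the axis it satisfies $w_0\le0$ and $\tau\partial_nw_0\ge0$. The rescaled boundary condition is

$$\partial_nw_r=\tau\Lambda_r\chi(r\,\cdot)-b_r(w_r),\qquad b_r(t)=\Lambda_rb(\varepsilon_rt),$$

and $b_r$ has Lipschitz constant $O(r)$. By (2.1),

$$\operatorname{Im}(\partial w_r)^2=2\big(\tau\Lambda_rw_r^+-\tilde b_r(w_r)\big)'\to0$$

in distributions. Since $|\partial w_r|\le C/x_2$, we may pass to the limit and obtain $w_0'\,\partial_nw_0=0$ for $x>0$. This leaves only the two stated functions, with $c$ fixed by the normalization. The set of limit points of the curve $r\mapsto w_r$ in $L^2(B_1^+)$ is connected, so it is a single point. □

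In the next two proofs $r$ is small, and we often omit it as an index. We use the intervals

$$J=[\tfrac1{16},5],\qquad J_k=[\tfrac14-2^{-k-3},\,4+2^{-k-3}],\qquad J_\infty=[\tfrac14,4].$$

The interval $J_k'$ has its endpoints halfway between those of $J_{k+1}$ and $J_k$.

**Lemma 3.3.** *If $w_0=-c\operatorname{Re}z^\kappa$ in Lemma 3.2, then $w<0$ on some interval $(0,r_0)$.*

*Proof.* Put $\mu=\Lambda_r\chi(r\,\cdot)\ge0$ and $m_k=\int_{J_k}\mu$. Since $\partial_nw_0=0$ for $x>0$, we have $\int_J\mu\to0$. By reflection and (3.4), the function $\bar w=w_r-\tau\mathcal L(\mu1_J)$ tends to $w_0$ in $C^1(J_0)$. Thus $-C\le\bar w'\le-2c_0<0$ on $J_0$.

Fix a small $\delta>0$ and let $\int_J\mu\le\delta$. We show by induction that $m_k\le\delta4^{-k}$. Assume this up to the index $k$. On $J_k'$,

$$|(\mathcal L(\mu1_{J\setminus J_k}))'|\le C\delta+C\sum_{i<k}2^im_i\le c_0. \tag{3.8}$$

Let $T$ be a component of $\{w_r>0\}$ that meets $J_k'$. Such components exist only if $\tau=1$. Since $\mu=\Lambda\ge1$ on $T$ and $m_k<2^{-k-5}$, we have $T\subset J_k$ and $\Lambda|T|\le m_k$.

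On $T$, the function $\mathcal L(\mu1_{J\setminus T})$ is convex, while $\bar w+\Lambda\mathcal L1_T$ has oscillation at most $C\Lambda|T|$. As $w_r$ vanishes at both ends of $T$, we conclude that $w_r^+\le Cm_k$ on $J_k'$.

Let $\eta\ge0$ be supported in $J_k'$, equal to $1$ on $J_{k+1}$, with $|\eta'|\le C2^k$. Then

$$\Big|\int\eta\mu w_r'\Big|=\Big|\int\eta'\mu w_r^+\Big|\le C2^km_k^2.$$

By symmetrization,

$$\Big|\int\eta\mu\,(\mathcal L(\mu1_{J_k}))'\Big|=\frac1{2\pi}\Big|\int_{J_k}\int_{J_k}\frac{\eta(x)-\eta(t)}{x-t}\mu(x)\mu(t)\,dt\,dx\Big|\le C2^km_k^2.$$

The remaining part of $w_r'$ is at most $-c_0$ on $J_k'$, by (3.8). Hence $c_0m_{k+1}\le C2^km_k^2$, which closes the induction for small $\delta$.

Thus $\mu=0$ on $J_\infty$, and $w_r\to w_0<0$ uniformly on $[1,2]$. So $w<0$ on $[r,2r]$ for all small $r$. □

**Lemma 3.4.** *If $w_0=-\tau c\operatorname{Im}z^\kappa$ in Lemma 3.2, then $w=0$ on some interval $(0,r_0)$.*

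*Proof.* Put $\theta_0(x)=c\kappa x^{\kappa-1}$ and

$$e_r=\Lambda w_r^+-\theta_0w_r=(\Lambda-\theta_0)w_r^++\theta_0w_r^-.$$

In both alternatives of Lemma 3.2 we have $|w_r|+\Lambda w_r^+\le Ce_r$ on $J$, and $\int_Je_r\to0$. We shall show that a weighted mean of $e_r$ cannot decrease when $r$ is halved.

*Step 1: a differential inequality.* For an interval $J_*\subset J$, let $v_*$ be the Poisson extension of $w_r1_{J_*}$. The function $w_r-v_*$ has zero trace on $J_*$. We write its normal derivative there as $\tau\theta_*$.

For $J_*=J$, odd reflection gives $\theta_*\to\theta_0$ in $C^1(J_0)$. For a smaller $J_*$, the function $\tau\theta_*$ changes by

$$-\frac1\pi\int_{J\setminus J_*}\frac{w_r(t)}{(x-t)^2}\,dt. \tag{3.9}$$

Put $X_*=\int_{J_*}e_r$ and $e_*=\Lambda w_r^+-\tau\tilde b_r(w_r)-\theta_*w_r$. Inside $J_*$ we have

$$\tfrac12\operatorname{Im}(\partial v_*)^2=w_r'(\partial_nw_r-\tau\theta_*)=\tau(e_*'+\theta_*'w_r).$$

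Since $|\partial v_*|\le CX_*x_2^{-2}$, estimate (2.2) gives

$$\Big|\int(e_*\eta'-\theta_*'w_r\eta)\Big|\le C\|\eta\|_{C^5}X_*^2.$$

Consider a subinterval of $J_*$ on which $\|\theta_*-\theta_0\|_{C^1}$ is small, and put $\gamma=\kappa-\frac12$. On this subinterval $|e_*-e_r|$ is a small multiple of $e_r$, by (3.4). Moreover $|\theta_*'w_r|\le\gamma e_*/x$. Indeed, $\theta_0'=(\kappa-1)\theta_0/x$, and if $\kappa>1$ then $\Lambda\to\infty$ and $\theta_0|w_r|\le e_r$.

Taking $\eta=x^{\mp\gamma}\psi$, we obtain

$$-\int e_*x^{-\gamma}\psi'\le C\|\psi\|_{C^5}X_*^2,\qquad\int e_*x^\gamma\psi'\le C\|\psi\|_{C^5}X_*^2 \tag{3.10}$$

for every smooth $\psi\ge0$ supported in that subinterval.

*Step 2: a Harnack inequality.* Put $X_k=\int_{J_k}e_r$ and $X=\int_{1/2}^1e_r$. We claim that

$$X_\infty\le CX. \tag{3.11}$$

Fix a small $\delta$, let $\int_Je_r\le\delta$, and suppose that $X_i\le\delta64^{-i}$ for $i\le k$. For $J_*=J_k$, the $C^1(J_k')$ norm of (3.9) is at most $C\delta+C\sum_{i<k}8^iX_i\le C\delta$. So (3.10) applies on $J_k'$.

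In the first inequality choose $\psi$ which increases only on $[\frac12,\frac34]$, with bounded slope, and has $\psi'\le-1$ on $J_{k+1}\cap[1,\infty)$. In the second choose $\psi$ which decreases only on $[\frac34,1]$, with bounded slope, and has $\psi'\ge1$ on $J_{k+1}\cap(0,\frac12]$. Both can be chosen with $\|\psi\|_{C^5}\le C32^k$. This gives

$$X_{k+1}\le C_1X+C32^kX_k^2.$$

If $X_{k+1}\le2C_1X$, then (3.11) holds. Otherwise $X_{k+1}\le2C32^kX_k^2\le\delta64^{-k-1}$, and we continue. If the process never stops, then $X_\infty=0$, and (3.11) holds again.

*Step 3: comparison of scales.* Fix a nonnegative $\psi_0\in C_c^\infty(\frac34,3)$ which is positive on $[1,2]$, and put $\alpha(r)=\int e_rx^{-\gamma}\psi_0$. Use the first inequality of (3.10) with $J_*=J_\infty$ and $\psi(x)=\int_x^{2x}\psi_0$. On the support of $\psi$, (3.9) tends to zero in $C^1$. Also $X_\infty^2=o(1)X$ by (3.11). Hence

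$$\alpha(r)\le(1+o(1))\,2^\gamma\int e_r(x/2)\,x^{-\gamma}\psi_0(x)\,dx.$$

From $\varepsilon_{r/2}/\varepsilon_r\to2^{-\kappa}$ we get $e_r(x/2)=(1+o(1))2^{1-2\kappa}e_{r/2}(x)$. Therefore, for all small $r$,

$$\alpha(r)\le(1+o(1))\,2^{1/2-\kappa}\alpha(r/2)\le\alpha(r/2).$$

Since $\alpha(r)\to0$, this forces $\alpha(r)=0$. So $w=0$ on $[r,2r]$ for all small $r$. □

**Theorem 3.5.** *Assume H($\Omega$), H($\beta$) and H(B), and let $y$ be any solution of (1.3). Then*

$$Z=\{q\in\Gamma:y(q)\text{ is a level}\}$$

*is a finite union of points, closed arcs and components of $\Gamma$. Each boundary point $q$ of $Z$ in $\Gamma$, with $s=y(q)$, is of one of the following types.*

(i) *Crossing. The point is isolated in $Z$, $s$ is a drop, and $y-s$ has the sign of $\pm x$ in a chart. The function $\partial_1y\mp\frac d\pi\log\frac1{|z|}$ is continuous up to $q$.*

(ii) *Touching. The point is isolated in $Z$, and $y-s$ does not change sign there along $\Gamma$.*

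(iii) *Endpoint of an arc. In a chart in which the arc lies on $x\le0$,*

$$y=s+\xi_qx_2+A\operatorname{Re}z^\kappa+O(|z|^{\kappa+1/2}),\qquad|\xi-\xi_q|\sim\kappa|A||x|^{\kappa-1}\ \text{ as }x\uparrow0. \tag{3.12}$$

*Here $A\ne0$, $\xi_q$ is an endpoint of $\hat\beta(s)$, and $\kappa=n+\frac12$ with an integer $n\ge1$. The integer $n$ is even for a drop and odd for a rise.*

*Proof.* Let $q$ be a boundary point of $Z$. By Lemma 3.1, either (i) holds or Lemma 3.2 applies. In the second case we use Lemmas 3.3 and 3.4 for $w$ and for its reflection. They show that on each side of $q$ either $w<0$ or $w=0$. Thus the boundary of $Z$ is discrete, and hence finite. Since $w$ does not vanish on both sides, $q$ is a touching point or an endpoint.

At an endpoint, $w_0=-c\operatorname{Re}z^\kappa$ vanishes on the negative axis and satisfies $\tau\partial_nw_0>0$ there. This means $\sin\kappa\pi=\tau$, which gives the stated values of $\kappa$.

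For $x>0$ we have $\partial_nw=-b(w)$, and $\|w\|_{L^2(I_r)}\le Cr^{1/2}\varepsilon_r\le Cr^\kappa$. So Lemma 2.1 applies with $m=n+1$. Since $\varepsilon_r=r^{\kappa+o(1)}$, we get $a_k=0$ for $k<n$ and $a_n\ne0$. This is (3.12). □

Types (ii) and (iii) do occur in (3.1) at drops. For $\tau=1$ and $b=0$, both $-\operatorname{Re}z^2$ and $-\operatorname{Re}z^{5/2}$ are solutions near $0$. Such solutions are unstable, as the next result shows; compare [14].

**Corollary 3.6.** *Let $y$ be a local minimizer in $K$ of the energy $\frac12\int_\Omega|\nabla y|^2+\int_\Gamma j(y)-(f+Bu,y)$. Then every point of $\Gamma$ at which $y$ equals a drop is a crossing.*

*Proof.* At any other such point we have $|w|\le C|z|$. Choose $\bar\chi\in\{0,1\}$ so that $\mu=(\bar\chi-\chi)1_{I_r}$ satisfies $|\int\mu|\ge r$. Put $v=\eta\mathcal L\mu$ with a fixed radial cutoff $\eta$.

We use (3.1) and $(w+v)^+\ge(\chi+\mu)(w+v)$. Replacing $w$ by $w+v$ changes the energy by at most $d^2$ times

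$$\frac12\int|\nabla v|^2-\int\mu v+O(r^2)=-\frac12\int\mu\,\mathcal L\mu+O(r^2).$$

Since $\mu$ has one sign, this is at most $-cr^2\log(1/r)$ for small $r$. As $v\to0$ in $H^1$, we have a contradiction. □

## 4. Necessary optimality conditions

We add the hypotheses on the cost.

H($g$) $g:L^2(\Omega)\to\mathbb R$ is continuously differentiable.

H($h$) $h:U\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

Let $(y^*,u^*)$ be a local minimizer of (OP) in $V\times U$ with $h(u^*)<\infty$, and put $\xi^*=-\partial_ny^*$. We apply Theorem 3.5 to $y^*$. Let $\mathcal C$, $\mathcal T$ and $\mathcal E$ be the finite sets of crossings, touching points and endpoints. Let $P$ be the union of the arcs and components in $Z$, and put $\Gamma_f=\Gamma\setminus P$. We abbreviate $\beta'=\beta'(y^*)$ on $\Gamma\setminus Z$, and $\nabla g=\nabla g(y^*)$.

We first construct a smooth family of states in which the points of $\mathcal C\cup\mathcal E$ move. Choose disjoint charts of radius $2\rho$ at these points, whose closures contain no other boundary point of $Z$. At endpoints we take $\rho$ so small that $\xi^*$ lies in the interior of $\hat\beta(y^*)$ on $[-2\rho,0)$.

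Let $\eta$ be a smooth radial function with $\eta=1$ for $|z|\le\rho/2$ and $\eta=0$ for $|z|\ge\rho$. For small $t=(t_q)_{q\in\mathcal C\cup\mathcal E}$, put $T_t(z)=z+t_q\eta(z)$ in the chart at $q$, and let $T_t$ be the identity elsewhere. Let $J_t$ be its Jacobian on $\Gamma$, and set

$$\mathfrak a_t(v,\psi)=\int_\Omega\nabla(v\circ T_t^{-1})\cdot\nabla(\psi\circ T_t^{-1}).$$

On each component of $\Gamma_f\setminus\mathcal C$, the values of $y^*$ lie in one closed branch of $\beta$. There we let $\beta^*$ be a $C^1$ extension of this branch to $\mathbb R$ with bounded derivative. Put

$$V_P=\{v\in V:v=0\text{ on }P\},\qquad Y=\{\sigma\in L^2(\Gamma_f):x^{-\kappa}\sigma\in L^2\text{ near each endpoint}\}.$$

Here and below, $\kappa=n+\frac12$ refers to the endpoint in question. For $(t,u,\sigma)$ with $\sigma\in Y$, define $v\in V_P$ by

$$\mathfrak a_t(y^*+v,\psi)+\int_{\Gamma_f}(J_t\beta^*(y^*)+\sigma)\psi=(f+Bu,\psi)\quad\forall\,\psi\in V_P. \tag{4.1}$$

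This linear problem is coercive. So $v$ depends smoothly on $(t,u,\sigma)$, and it vanishes at $(0,u^*,0)$.

Outside $\overline\omega$ and the half annuli $\rho/2\le|z|\le\rho$, the function $v$ is harmonic, with $\partial_nv=-\sigma$ on $\Gamma_f$. Lemma 2.1 with $m=n+1$ therefore provides coefficients $a_k^q(v)$ at each $q\in\mathcal E$. On $\Gamma_f$ put

$$\Pi v=v-\sum_{q\in\mathcal E}\ \sum_{0\le k<n}a_k^q(v)\,\eta\,x^{k+1/2}.$$

Near each endpoint,

$$|\Pi v|\le C(\|v\|_V+\|\sigma\|_Y)\,x^\kappa. \tag{4.2}$$

For $q\in\mathcal T$, let $\Sigma_q$ be a small closed arc around $q$. Let $\Sigma_P$ be the part of $P$ outside the open charts. We impose the equations

$$\sigma=J_t\big(\beta^*(y^*+\Pi v)-\beta^*(y^*)\big),\qquad v(q)=0\ \ (q\in\mathcal C),\qquad a_k^q(v)=0\ \ (q\in\mathcal E,\ 0\le k<n), \tag{4.3}$$

and the inequalities

$$\pm(y^*+v-y^*(q))\ge0\ \text{ on }\Sigma_q\ \ (q\in\mathcal T),\qquad\xi^*-\partial_nv\in\hat\beta(y^*)\ \text{ on }\Sigma_P. \tag{4.4}$$

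The sign is that of $y^*-y^*(q)$ on $\Sigma_q$.

These constraints are $C^1$ in $(t,u,\sigma)$, with values in $Y$, in $\mathbb R$, and in spaces of continuous functions. Indeed, by local estimates, all the linear expressions in them are bounded by $C(\|v\|_V+\|\sigma\|_Y)$. The superposition operator is $C^1$ from $L^4$ to $L^2$ away from $\mathcal E$, and from $x^\kappa L^\infty$ to itself near $\mathcal E$.

**Lemma 4.1.** *If $(t,u,\sigma)$ satisfies (4.3)–(4.4) and is close enough to $(0,u^*,0)$, then $y=(y^*+v)\circ T_t^{-1}$ solves (1.2). Moreover, $y\to y^*$ in $V$ as $(t,u,\sigma)\to(0,u^*,0)$.*

*Proof.* The convergence follows from $v\to0$ in $V$. By (4.1) and (4.3), $-\Delta y=f+Bu$, the function $y$ equals the prescribed levels on $T_tP$, and

$$(-\partial_ny)\circ T_t=\beta^*(y^*+v)\quad\text{on }\Gamma_f.$$

We must show that $y^*+v$ stays in the same closed branch as $y^*$, and that $-\partial_ny\in\hat\beta(y)$ on $T_tP$.

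The coefficients of (4.1) are smooth uniformly in $t$, and the Neumann data are bounded in $L^2$. So $v$ is bounded in a Hölder norm on compact subsets of $\Gamma\setminus\mathcal E$, and in $C^2$ near compact subsets of $P\setminus\mathcal E$. By compactness, $v\to0$ uniformly on the former sets and in $C^1$ near the latter. Together with (4.4), this proves both requirements outside any fixed neighborhood of $\mathcal C\cup\mathcal E$.

Near an endpoint, Lemma 2.1 and (4.3) give $|v|\le\delta x^\kappa$ for $x>0$ and $|\partial_nv|\le\delta|x|^{\kappa-1}$ for $x<0$, with $\delta\to0$. By (3.12), both requirements hold there.

Near a crossing $q$, the function $\sigma$ is uniformly Hölder continuous on each side. It vanishes at $q$ because $v(q)=0$. Hence $v$ is bounded in $C^1$ near $q$, and $|v|\le C|x|$. Since $|y^*-y^*(q)|\ge c|x|\log(1/|x|)$, the branch is preserved on a fixed neighborhood of $q$.

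Finally, $\partial_ny\in H^{-1/2}(\Gamma)$ has no part concentrated at the finitely many endpoints. □

**Theorem 4.2.** *Assume H($\Omega$), H($\beta$), H(B), H($g$) and H($h$), and let $(y^*,u^*)$ be a local minimizer of (OP). Then there exist*

* *$\lambda\in\{0,1\}$ and $p\in L^1_{loc}(\overline\Omega\setminus\mathcal E)\cap L^2(\omega)$, not both zero,*
* *numbers $c_q$ for $q\in\mathcal C\cup\mathcal T$, and*
* *a finite measure $\nu$ with compact support in $P\setminus\mathcal E$,*

*such that*

$$\begin{cases}-\Delta p=\lambda\nabla g(y^*)&\text{in }\Omega,\\ p=0&\text{on }\Gamma_0,\\ \partial_np+\beta'(y^*)p=\sum_{q\in\mathcal C\cup\mathcal T}c_q\delta_q&\text{on }\Gamma_f,\\ p=\nu&\text{on }P\setminus\mathcal E,\\ \lambda(h(u)-h(u^*))+(p,B(u-u^*))\ge0&\text{for all }u\in\operatorname{dom}h.\end{cases} \tag{4.5}$$

*The boundary value problem holds in the very weak sense (4.8). Moreover:*

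(i) *At a crossing, with the sign of Theorem 3.5(i),*

$$\lim_{z\to0}\Big(p\mp\frac{c_q}d\,\partial_1y^*\Big)=0.$$

(ii) *At a touching point, $c_q(y^*-y^*(q))\le0$ on $\Gamma$ near $q$.*

(iii) *The measure $\nu$ is nonnegative where $\xi^*=\max\hat\beta(y^*)$, nonpositive where $\xi^*=\min\hat\beta(y^*)$, and zero elsewhere.*

(iv) *At an endpoint with exponent $\kappa$, $p=O(|z|^{2-\kappa})$.*

*Proof.* By Lemma 4.1, the point $(0,0,u^*,h(u^*))$ locally minimizes $g((y^*+v)\circ T_t^{-1})+h_0$ among all $(t,\sigma,u,h_0)$ that satisfy (4.3), (4.4) and $h_0\ge h(u)$. This cost is $C^1$, because composition with $T_t^{-1}$ is jointly $C^1$ from $H^1$ to $L^2$.

The derivative of the first equation in (4.3) with respect to $\sigma$ is the identity plus a compact operator on $Y$. This follows from the compactness of the trace and from (4.2). So Lemma 2.2 applies with $X_0=Y$.

We obtain $\lambda$ and multipliers $p_\Gamma\in Y^*$, $c_q$ $(q\in\mathcal C)$ and $\gamma_k^q$ for (4.3). The multipliers for (4.4) are measures $c_q\delta_q$ $(q\in\mathcal T)$ and $\nu$, which satisfy (ii) and (iii). Not all of these vanish. We represent $p_\Gamma$ by a function and put

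$$\ell(v)=\lambda(\nabla g,v)-\int_{\Gamma_f}p_\Gamma\beta'\,\Pi v+\sum_{q\in\mathcal C\cup\mathcal T}c_qv(q)+\sum_{q\in\mathcal E}\sum_{k<n}\gamma_k^qa_k^q(v)-\int\partial_nv\,d\nu.$$

Call $\varphi\in L^2(\Omega)$ *admissible* if it is in $L^3$ near $\Gamma$ and vanishes near $\mathcal E$. Let $\mathcal V$ consist of all $v\in V_P$ such that $\Delta v$ is admissible and $\partial_nv|_{\Gamma_f}\in Y$. By local regularity and Lemma 2.1, $\ell$ is defined on $\mathcal V$.

For admissible $\varphi$, let $v_\varphi\in\mathcal V$ solve $-\Delta v_\varphi=\varphi$ with $\partial_nv_\varphi=0$ on $\Gamma_f$. The relation $(p,\varphi)=\ell(v_\varphi)$ defines $p\in L^{3/2}_{loc}(\overline\Omega\setminus\mathcal E)\cap L^2(\omega)$.

Variation of $(u,h_0)$ now gives the last line of (4.5). Variation of $\sigma$ gives $\ell(v)=\int_{\Gamma_f}p_\Gamma\partial_nv$ for harmonic $v\in\mathcal V$. Consequently

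$$\ell(v)=(p,-\Delta v)+\int_{\Gamma_f}p_\Gamma\,\partial_nv\quad\forall\,v\in\mathcal V. \tag{4.6}$$

It remains to vary $t_q$. In the chart, the derivatives at $t=0$ of the coefficient matrix of $\mathfrak a_t$ and of $J_t$ are

$$\begin{pmatrix}-\partial_1\eta&-\partial_2\eta\\-\partial_2\eta&\partial_1\eta\end{pmatrix}\quad\text{and}\quad\partial_1\eta.$$

On the half annulus, $y^*$ is harmonic and of class $W^{2,3}$, and $\partial_2\eta=0$ on the axis. We differentiate (4.1) and integrate by parts. The boundary terms cancel, and we find $\partial v/\partial t_q=v_\varphi$ with $\varphi=-\Delta(\eta\,\partial_1y^*)$. The derivative of the state is $v_\varphi-\eta\,\partial_1y^*$. Therefore

$$(p,-\Delta(\eta\,\partial_1y^*))=\lambda(\nabla g,\eta\,\partial_1y^*)\quad\text{at each }q\in\mathcal C\cup\mathcal E. \tag{4.7}$$

The rest of the proof consists of three claims.

*Claim 1: The boundary value problem in (4.5) holds, and $(\lambda,p)\ne0$.*

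Let $v\in C^\infty(\overline\Omega)$ vanish on $P\cup\Gamma_0$ and near $\mathcal E$. Then (4.6) reads

$$(p,-\Delta v)+\int_{\Gamma_f}p_\Gamma(\partial_nv+\beta'v)+\int\partial_nv\,d\nu=\lambda(\nabla g,v)+\sum c_qv(q). \tag{4.8}$$

Near a point of $\Gamma_f$, first take $\partial_nv=0$. By reflection and Weyl's lemma, $p$ differs by a smooth function from the potentials of $\lambda\nabla g$ and $-\beta'p_\Gamma+\sum c_q\delta_q$. Thus $p$ is locally continuous and of class $H^1$, apart from the terms $\frac{c_q}\pi\log\frac1{|z|}$. General $v$ then show that $p_\Gamma$ is the trace of $p$. So (4.8) is the very weak form of the problem.

If $\lambda=0$ and $p=0$, then (4.8) gives $p_\Gamma=0$, $c_q=0$ and $\nu=0$. Taking $v=\eta\operatorname{Re}z^{k+1/2}$ in (4.6) gives $\gamma_k^q=0$. This contradicts the nontriviality of the multipliers.

*Claim 2: Assertion (i) holds.*

Put $\mathsf L=\frac1\pi\log\frac1{|z|}$, and write

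$$\eta\,\partial_1y^*=\pm d\,\eta\mathsf L+\psi,\qquad p=c_q\mathsf L+\hat p.$$

Then $\hat p$ is continuous at $q$, and $\psi\in\mathcal V$ satisfies $\partial_n\psi=-\beta'\eta\,\partial_1y^*$. By (4.6),

$$(p,-\Delta\psi)=\lambda(\nabla g,\psi)+c_q\psi(q)\pm d\int_{\Gamma_f}\beta'p\,\eta\mathsf L.$$

Next apply Green's formula to $p$ and $\eta\mathsf L$ outside $B_r^+$, and let $r\to0$. Since $\int_{S_r}\partial_r\hat p=O(r^{1/2})$, we get

$$(p,-\Delta(\eta\mathsf L))=\lambda(\nabla g,\eta\mathsf L)-\hat p(q)-\int_{\Gamma_f}\beta'p\,\eta\mathsf L.$$

Inserting both identities in (4.7) gives $c_q\psi(q)=\pm d\,\hat p(q)$. This is (i).

*Claim 3: Assertion (iv) holds.*

Letting $\varphi$ tend to a Dirac mass, we see that $p(z)=\ell(G_z)$. Here $G_z$ is the Green function with Dirichlet condition on $P\cup\Gamma_0$ and Neumann condition on $\Gamma_f$.

For $z$ near an endpoint, $G_z-\eta G_z^0=v_\varphi$, where $\varphi$ is uniformly bounded and supported in the half annulus. So $\ell(G_z-\eta G^0_z)=O(1)$. Furthermore,

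$$a_k^q(G_z^0)=O(|z|^{-k-1/2}),\qquad\Pi(\eta G_z^0)=\eta\,\mathcal N_{-n}(z,\cdot).$$

By (2.3), the last function has norm $O(|z|^{-n})$ in $Y$. Hence $p=O(|z|^{-n})$.

Near the endpoint, $p_1(z)=\lambda(\nabla g,\eta G_z^0)$ solves the same Poisson equation as $p$, with homogeneous boundary conditions, and $p_1=O(|z|^{1/2})$. Lemma 2.1, applied to $p-p_1$ with $m=1-n$, gives

$$p=a\operatorname{Re}z^{1-\kappa}+O(|z|^{1-n})$$

for some number $a$. We show that $a=0$.

Put $\eta_r=\eta(\cdot/r)$. The function $v=(\eta-\eta_r)\partial_1y^*$ belongs to $\mathcal V$ and satisfies $\partial_nv+\beta'v=0$ on $\Gamma_f$. By (4.6), identity (4.7) therefore holds with $\eta_r$ in place of $\eta$. Its right side tends to zero as $r\to0$.

By (3.12), the functions $r^{-\kappa}(y^*-s-\xi_qx_2)(r\,\cdot)$ converge locally uniformly to $A\operatorname{Re}z^\kappa$. By elliptic regularity they are bounded in $H^2$ on the half annulus. So the left side tends to

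$$aA\kappa\int\operatorname{Re}z^{1-\kappa}\,(-\Delta)(\eta\operatorname{Re}z^{\kappa-1}).$$

By Green's formula, the integral has modulus $\pi(\kappa-1)\ne0$. Hence $a=0$ and $p=O(|z|^{1-n})$.

A second application of Lemma 2.1, now with $m=2-n$, gives $p=O(|z|^{3/2-n})$. This is (iv). □

**Corollary 4.3.** *In Theorem 4.2, let $U=L^2(\omega)$ and let $B$ be the identity. Let $h(u)=\frac\alpha2\|u\|^2$ if $u_a\le u\le u_b$ and $h(u)=+\infty$ otherwise, where $\alpha\ge0$ and $-\infty\le u_a<u_b\le\infty$. If $\{u_a<u^*<u_b\}$ has positive measure, then $\lambda=1$ and $p$ is unique.*

*Proof.* On that set we have $p=-\lambda\alpha u^*$. A harmonic function in $\Omega$ that vanishes on a set of positive measure is zero. Apply this to $p$ if $\lambda=0$, and to the difference of two adjoint states if $\lambda=1$. □

**Remark 4.4.** *On $\Gamma_f$, the counterpart of the multiplier of [4] is*

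$$\zeta=\beta'(y^*)p-\sum c_q\delta_q.$$

*Each crossing contributes one unknown $c_q$ and one equation. Namely, if $\partial_1y^*=\pm\frac d\pi(\log\frac1{|z|}+l_q)+o(1)$, then (i) says that*

$$p=\frac{c_q}\pi\Big(\log\frac1{|z|}+l_q\Big)+o(1).$$

*This is the boundary condition of a planar point interaction [22], with a parameter determined by the state.*

*At a regular Signorini endpoint we have $\kappa=3/2$, and (iv) gives $p=O(|z|^{1/2})$. At degenerate contact points we do not claim that $p$ has finite energy, even for rises. Nor do we claim that the multipliers of mollified problems converge to $\zeta$.*

## 5. Optimal control of an interface with a Dugdale law

We finally show that the logarithmic singularities cannot be removed from the theory. Let $s_0=-\infty$, $L=1$ and $d>0$, and let

$$\beta(s)=d\ \text{ for }s<s_1,\qquad\beta(s)=0\ \text{ for }s>s_1. \tag{5.1}$$

Let $U=L^2(\omega)$, let $B$ be the identity, and take

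$$G(y,u)=\int_\Omega y+\frac12\|u\|^2_{L^2(\omega)},\qquad f=Mf_0. \tag{5.2}$$

Let $y_0\in V$ solve $-\Delta y_0=f_0$ with $\partial_ny_0=0$ on $\Gamma$. We assume the following.

(h1) The function $y_0|_\Gamma$ has at least one zero, and all its zeros are simple.

This is an open condition on $f_0\in L^2(\omega)$. It holds, for example, if $\Omega$ and $\omega$ are annuli centered at the origin, $\Gamma$ is the inner circle, and $f_0=x_11_\omega$.

**Theorem 5.1.** *Assume H($\Omega$), H(B), (5.1), (5.2) and (h1). Then (OP) has a global minimizer. If $M$ is large enough, every global minimizer has the following properties.*

(i) *The set $Z$ is nonempty and consists of crossings.*

(ii) *We have $\lambda=1$, and $c_q\ne0$ at one crossing at least. In particular, $p$ is unbounded and $p\notin H^1(\Omega)$.*

(iii) *There are no $\bar p\in V$ and $\zeta\in V^*$, with $\zeta$ supported on $\Gamma$, such that $-\Delta\bar p+\zeta=\nabla g(y^*)$ in $V^*$ and $\bar p+u^*=0$ in $\omega$.*

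*Proof.* For each $u$ the energy has a minimizer, and it solves (1.2). Every solution satisfies $0\le\xi\le d$. Hence

$$\Big|G(y,u)-M\int_\Omega y_0-\frac12\|u\|^2\Big|\le C(1+\|u\|),$$

with $C$ independent of $M$. So minimizing sequences are bounded in $V\times U$. The compactness of the trace and the closedness of the convex-valued graph $\hat\beta$ allow us to pass to the limit in (1.2). This yields a global minimizer. The same estimate shows that every global minimizer satisfies $\|u^*\|\le C$.

It follows that $y^*-My_0$ is bounded near $\Gamma$, uniformly in $M$. For large $M$, the set $Z$ is therefore nonempty, and it lies within distance $C/M$ of the zeros of $y_0$.

Take $q\in Z$ and a chart of fixed radius at $q$. Here $b=0$, and $R-My_0/d$ is bounded in $C^2(\overline{B^+_{\rho/2}})$. So $|\partial_1R(0)|\ge cM-C$ and $[R]\le CM$. Fix $r_0$ with $Cr_0^{1/2}<c/2$. The integral in $a(r_0)$ is bounded independently of $M$, so (3.3) holds for large $M$. This proves (i).

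Corollary 4.3 gives $\lambda=1$. Suppose that all $c_q$ vanish. Then $-\Delta p=1$, $p=0$ on $\Gamma_0$ and $\partial_np=0$ on $\Gamma$. By the maximum principle and Hopf's lemma, $p>0$ on $\Gamma$. But Theorem 4.2(i) gives $p(q)=0$ at each crossing. This contradiction proves (ii).

If $\bar p$ were as in (iii), then $p-\bar p$ would be harmonic in $\Omega$ and zero in $\omega$. Hence $p=\bar p\in H^1(\Omega)$, which contradicts (ii). □
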